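# Exact Guarantees for Class Incremental Learning from Within-Task Prediction and OOD Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Class incremental learning (CIL) classifies instances of all learned tasks without being given the task-id. Kim et al. (2022) proved that good *within-task prediction* (WP) and good *out-of-distribution* (OOD) detection are necessary and sufficient for good CIL. The gap between their two directions grows with the number of tasks $T$. Their theorem also needs detectors with small cross-entropy, whereas practical detectors output uncalibrated scores and are evaluated by AUC. This paper first reduces the gap to a factor below 2, with optimal constants in both directions. It then weakens the hypothesis on the detectors to AUC. The key result is the *exact* worst-case CIL cross-entropy and the *exact* worst-case CIL accuracy, for every $T$ and every level of WP performance and AUC. Both optima are attained by explicit rules that use no replay data. Necessary conditions in terms of AUC, with optimal constants, and finite-sample guarantees are also proved.

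## 1 Introduction

A continual learner receives tasks one at a time and loses access to the data of earlier tasks. Parameter isolation can protect each task model from forgetting [17, 18], but the separately trained models must still be combined. This paper determines how well that can be done.

**Class incremental learning** (CIL). There are $T\ge2$ tasks with disjoint sets of classes. A test instance $x$ belongs to a task $K$ and to a class $J$ of that task. The goal is to predict $(K,J)$ from $x$.

**OOD detection for a task.** The detector of task $k$ scores whether $x$ belongs to task $k$. Instances of the other tasks are its OOD data.

Kim et al. [1] split CIL into WP and *task-id prediction* (TP), and built TP from the detectors. Write $H$ for cross-entropy. Their sufficient condition (Theorem 3 of [1]) says that $H_{WP}(x)\le\epsilon$ and $H_{OOD,k}(x)\le\delta_k$ for all $k$ imply

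$$H_{CIL}(x)\le \epsilon+e^{\delta_K}\sum_k\left(1-e^{-\delta_k}\right).\tag{1}$$

Their necessary condition (Theorem 4 of [1]) says that a model with $H_{CIL}(x)\le\eta$ yields a WP and $T$ detectors, each with loss at most $\eta$.

This result leaves two questions open. First, the two directions are far apart: passing from a CIL model to detectors and back turns $\eta$ into $\eta+T(e^\eta-1)$. Second, Eq. 1 depends on the scale of each detector. A detector can separate its task perfectly from all others and still have arbitrarily large cross-entropy. The experiments of [1] use the scale-free area under the ROC curve (AUC), which Eq. 1 does not cover.

We answer both questions. For equally likely tasks, put $A=(T-1)(1-\text{average AUC})$.

1. In the setting of [1], CIL loss and the sum of the WP and OOD losses are equivalent up to a factor of at most 2, for all $T$ (Theorem 1).
2. From AUC alone, the best CIL cross-entropy that can be guaranteed is exactly $\epsilon+\mathcal H_T(A)$, for an explicit function $\mathcal H_T$ (Theorem 2). It is at most $\sqrt{2A}$ for $A\le\frac12$ and at most $1+\log(A+\frac12)$ otherwise, and it tends to these values as $T\to\infty$.
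3. With WP accuracy $w$, the best CIL accuracy that can be guaranteed is exactly $w-\mathcal E_T(w,A)$, for an explicit function $\mathcal E_T\le0.762\sqrt A$ (Theorem 3).
4. High AUC is also necessary (Theorem 4), and storing a list of scores for each task is enough to obtain nearly the same guarantees (Theorem 5).

Items 2 and 3 are the main contribution. They assume nothing about the score distributions or about the dependence between detectors.

## 2 Related Work

The journal version [2] of [1] extends the theory to the open world and keeps the same bound between TP and OOD detection. The work in [3] derives learnability of CIL from learnability of OOD detection. The decomposition is refined for prompt-based methods in [4], and [5] uses likelihood ratios estimated with replay data for TP. Recently, [6] bounded task confusion by a Mahalanobis margin for Gaussian features and prototype heads, and [7] calibrated task heads empirically without replay. To our knowledge, none of these gives a distribution-free CIL guarantee from AUC.

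One-against-all reductions bound multiclass loss by the losses of binary classifiers or regressors [8]. They therefore assume that thresholds or scales are already right. The relations between AUC and other losses that we know of concern two classes. For two equally likely classes with Bayes error $e$, the optimal score satisfies $2e^2\le1-\mathrm{AUC}\le e$ (see [9]). Theorems 3 and 4(ii) contain this as the case $T=2$. Binary ROC curves are related to Shannon information in [10], and binary ranking to probability estimation in [11].

We use three existing tools. Our ranks are class-conditional p-values [12], and their finite-sample form comes from conformal prediction [13]. Theorem 1(i) is a short consequence of an inequality of Ivanisvili [14], which extends one of Kane and Tao [15]. The lower bound in Theorem 2 uses the complete mixability theorem of Wang and Wang [16], and the shape of our extremal distribution follows their optimal coupling.

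## 3 CIL by Within-Task Prediction and OOD Scores

This section first sharpens the result of [1] under its own hypothesis. It then derives the exact guarantees that AUC gives for cross-entropy and accuracy. Finally, it studies the necessary conditions.

### 3.1 CIL Problem Decomposition

As in [1], we study trained models, and the domains of the classes are disjoint. Let $\pi_k=\mathbf P(K=k)>0$. Logarithms are natural.

A WP model gives, for each task, a distribution over the classes of that task. A TP model gives a distribution $r=(r_1,\dots,r_T)$ over tasks. Their product is a CIL model, and every CIL model factors in this way. Let $H_{WP}(x)$, $H_{TP}(x)=-\log r_K$ and $H_{CIL}(x)$ be the negative log-probabilities of the true labels. Then, as shown in [1],

$$H_{CIL}(x)=H_{WP}(x)+H_{TP}(x).\tag{2}$$

The *WP accuracy* is the probability that the WP model of task $K$ predicts $J$.

The detector of task $k$ is a real-valued score $s_k(x)$. Draw $x^+$ from task $k$ and, independently, $x^-$ from the test distribution conditioned on $K\ne k$. Define

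$$\mathrm{AUC}_k=\mathbf P\big(s_k(x^+)>s_k(x^-)\big)+\tfrac12\mathbf P\big(s_k(x^+)=s_k(x^-)\big).$$

A *system* consists of a test distribution, WP models and detectors. Its **AUC deficit** is

$$\sum_k(1-\pi_k)(1-\mathrm{AUC}_k).$$

For equally likely tasks this is $(T-1)(1-\text{average AUC})$. Uninformative detectors have deficit $(T-1)/2$.

A *combiner* is any map, possibly randomized, from the scores and WP outputs at $x$ to a CIL prediction. In our lower bounds, the combiner may be chosen with full knowledge of the system. In our upper bounds, TP uses only the **ranks**

$$u_k=\mathbf P\big(s_k(x^+)<s_k(x)\mid x\big)+\xi_k\,\mathbf P\big(s_k(x^+)=s_k(x)\mid x\big),$$

where $x^+$ is an independent instance of task $k$ and the $\xi_k$ are independent and uniform on $[0,1]$.

**Lemma 1.** *The rank $u_K$ is uniform on $[0,1]$. The mean of $Z=\sum_{k\ne K}u_k$ equals the AUC deficit.*

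The proof is in Appendix A.1.

*Remark 1.* Computing $u_k$ requires only the distribution of $s_k$ on task $k$ itself. Also, the deficit equals $\mathbb E\sum_ku_k-\frac12$, so it can be estimated from unlabeled test instances.

### 3.2 Optimal Constants for Probabilistic Detectors

Suppose, as in [1], that detector $k$ outputs a probability $q_k$. Its loss $H_{OOD,k}(x)$ is $-\log q_k$ if $k=K$, and $-\log(1-q_k)$ otherwise. Let

$$\kappa_T=\frac{\log T}{T\log T-(T-1)\log(T-1)}<1 .$$

**Theorem 1.** *i) For $q_k\in(0,1)$, let $r_k\propto\big(q_k/(1-q_k)\big)^{\kappa_T}$. Then for every $x$,*

$$H_{CIL}(x)\le H_{WP}(x)+\kappa_T\sum_kH_{OOD,k}(x).$$

*No TP computed from $q_1,\dots,q_T$ achieves a smaller constant.*

*ii) Every CIL model yields a WP and detectors such that for every $x$,*

$$H_{WP}(x)+\tfrac12\sum_kH_{OOD,k}(x)\le H_{CIL}(x).$$

*No detectors computed from the model's output achieve a larger constant.*

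The proof is in Appendix A.2. When all $\delta_k=\delta$, part (i) replaces the term $T(e^\delta-1)$ in Eq. 1 by $\kappa_TT\delta$. Eq. 1 can still be smaller at an instance where the detector of a wrong task has very large loss, but (i) is linear and so holds for expected losses as well. Part (ii) lowers the bound on the total OOD loss from $T\eta$ to $2\eta$. The round trip described in Section 1 now loses a factor of at most $2\kappa_T<2$.

*Remark 2.* For fixed $T$, a small deficit is a strictly weaker requirement than a small OOD cross-entropy. The deficit is unchanged by strictly increasing transformations of the scores. In the other direction, $q_k(x^-)\ge q_k(x^+)$ forces $q_k(x^+)(1-q_k(x^-))\le\frac14$. For equally likely tasks, Markov's inequality then bounds the deficit by $\frac{T-1}{\log4}\sum_k\mathbb EH_{OOD,k}$.

### 3.3 From AUC to CIL Cross-Entropy

We first define the optimal bound. Write $n=T-1$ and $\bar p=(1-p)/n$. Let $p_0$ be the unique solution in $[n/T,1)$ of

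$$\log(p/\bar p)=T(p-\bar p),\tag{3}$$

and put $\lambda_0=p_0-\bar p_0$. For $t\in(0,1)$ and $\lambda>0$, define

$$\omega(t)=\begin{cases}\dfrac{n}{T(1-nt)},&t<\bar p_0,\\[2mm] 1,&\bar p_0\le t\le p_0,\\[1mm] \dfrac1{T(1-t)},&t>p_0,\end{cases}\qquad a_\lambda=\begin{cases}\dfrac{\lambda}{e^{T\lambda}-1},&\lambda\le\lambda_0,\\[2mm] \dfrac1{e^{T\lambda}+n},&\lambda>\lambda_0,\end{cases}\qquad b_\lambda=e^{T\lambda}a_\lambda .$$

Then $\omega/\lambda$ is a probability density on $[a_\lambda,b_\lambda]$. Let $Q_\lambda$ be its quantile function, and set

$$A_\lambda=\int_0^1u\Big(\frac1{Q_\lambda(u)}-1\Big)du,\qquad H_\lambda=-\int_0^1\log Q_\lambda(u)\,du,$$

$$\mathcal H_T(A)=\inf_{\lambda>0}\big[H_\lambda+\lambda(A-A_\lambda)\big].$$

The proof shows that the graph of $\mathcal H_T$ over $(0,n/2)$ is the curve $\lambda\mapsto(A_\lambda,H_\lambda)$.

**Theorem 2.** *Let $T\ge2$, $\epsilon\ge0$ and $0<A<(T-1)/2$.*

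*i) There is an explicit increasing function $f$, depending only on $T$ and $A$, with the following property. For every system with $\mathbb EH_{WP}\le\epsilon$ and deficit at most $A$, the TP $r_k=f(u_k)/\sum_jf(u_j)$ gives*

$$\mathbb EH_{CIL}\le\epsilon+\mathcal H_T(A).$$

*ii) There is such a system, with equally likely tasks, on which every combiner has $\mathbb EH_{CIL}\ge\epsilon+\mathcal H_T(A)$.*

The proof is in Appendix A.3. The theorem says that good WP and high AUC are sufficient for good CIL, and that no better bound follows from these two quantities. The next corollary gives a closed-form bound and a rule with no parameter. Let

$$\Phi(A)=\begin{cases}\sqrt{2A},&0\le A\le\frac12,\\ 1+\log(A+\frac12),&A\ge\frac12.\end{cases}$$

**Corollary 1.** *If $\mathbb EH_{WP}\le\epsilon$ and the deficit is at most $A$, then $r_k=u_k/\sum_ju_j$ gives $\mathbb EH_{CIL}\le\epsilon+\Phi(A)$. Moreover, $\mathcal H_T(A)\le\Phi(A)$ in the range of Theorem 2, and $\mathcal H_T(A)\to\Phi(A)$ as $T\to\infty$ for every $A>0$.*

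The proof is in Appendix A.4. Thus the normalization used in [1] is asymptotically optimal once it is applied to ranks. As $T$ grows, AUC guarantees a vanishing TP loss if and only if the average AUC is $1-o(1/T)$.

### 3.4 From AUC to CIL Accuracy

CIL systems are usually compared by accuracy, for which there is no identity like Eq. 2. Let $c_m=\frac1{m(m+1)}$ and define

$$\mathcal E_T(w,A)=\max\Big\{\sum_{m=1}^{T-1}c_mt_m\ :\ 0\le t_m\le w,\ \ \frac12\sum_{m=1}^{T-1}t_m^2\le A\Big\}.\tag{4}$$

For $\lambda\ge0$, define a TP by

$$g(u)=1-\sum_{m=1}^{T-1}(c_m-\lambda u)_+,\qquad \beta_k=\Big(g(u_k)-\lambda\sum_{j\ne k}u_j\Big)_+,\qquad r_k=\beta_k+\frac{1-\sum_j\beta_j}{T}.\tag{5}$$

The classifier draws a task from $r$ and outputs the class predicted by the WP model of that task.

**Theorem 3.** *Let $T\ge2$, $0<w\le1$ and $A>0$.*

*i) Eq. 5 defines a probability distribution. For a $\lambda$ depending only on $(T,w,A)$, the classifier has CIL accuracy at least $w-\mathcal E_T(w,A)$ on every system with WP accuracy at least $w$ and deficit at most $A$.*

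*ii) For every $C\ge2$, there is such a system, with equally likely tasks of $C$ classes each, on which every combiner that outputs one of the $T$ WP predictions has accuracy at most $w-\mathcal E_T(w,A)$. An arbitrary combiner exceeds this value by at most $(1-w)/(C-1)$.*

Since $C$ is arbitrary, $w-\mathcal E_T(w,A)$ is the best guarantee for arbitrary combiners as well.

**Corollary 2.** *Let $S_T=\sum_{m<T}c_m^2$, which increases to $\pi^2/3-3$. Then*

$$w-\mathcal E_T(w,A)\ \ge\ \max\Big\{w-\sqrt{2S_TA},\ \ \frac{8w^3}{9(w^2+2A)}\Big\},$$

*and $\mathcal E_T(w,A)=\sqrt{2S_TA}$ whenever $A\le2S_Tw^2$.*

Both proofs are in Appendix A.5.

*Remark 3.* Choosing the task of highest rank does not achieve this guarantee. If one wrong task always has a rank slightly above $u_K$ and the others have rank 0, then the deficit is close to $\frac12$ and that rule is always wrong. For $w=1$ and $A=\frac12$, Eq. 5 has accuracy at least $4/9$ for every $T$.

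### 3.5 Necessary Conditions in Terms of AUC

Theorems 2 and 3 show that good WP and high AUC are sufficient. We now prove the converse.

**Theorem 4.** *Let the tasks be equally likely.*

*i) If a CIL model has $\mathbb EH_{CIL}\le\eta$, then there are a WP and detectors, all functions of the model's output, whose deficit $A$ satisfies*

$$\mathbb EH_{WP}+\frac{2\log T}{T-1}\,A\le\eta .$$

*The constant is optimal.*

*ii) If a CIL classifier has error $e$, then there are a WP with accuracy at least $1-e$ and detectors with deficit at most $Te/2$, all functions of the predicted class. The bound on the deficit is optimal for every $e\le1-1/T$.*

The proof is in Appendix A.6. For a fixed number of tasks, CIL loss can therefore be made to vanish if and only if WP loss can be made to vanish while the average AUC tends to 1. Neither direction assumes that the detectors are calibrated.

## 4 A Replay-Free CIL Technique and Its Implications

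### 4.1 Ranks from Stored Scores

Suppose that $s_k$ does not change after task $k$ is learned, as in parameter isolation. At the end of task $k$, store the scores $s_k$ of $N\ge1$ independent held-out instances of that task, and discard the instances. At test time, let $R_k\in\{0,\dots,N\}$ be the number of these scores below $s_k(x)$. Ties are broken by attaching an independent uniform tag to every score.

**Theorem 5.** *Let $\mathbb EH_{WP}\le\epsilon$, let the WP accuracy be at least $w>0$, and let the deficit be at most $A$, where $A>0$. In expectation over the stored scores:*

*i) The TP $r_k\propto R_k+1/T$ gives $\mathbb EH_{CIL}\le\epsilon+\Phi(A)+\dfrac{\log(T(N+1))}{N+1}$.*

*ii) The classifier of Theorem 3, with $R_k/N$ in place of $u_k$, has accuracy at least $w-\mathcal E_T(w,A)-\dfrac1{N+1}$.*

The proof is in Appendix A.7. For example, 99 stored numbers per task bring the accuracy guarantee within one percentage point of the optimum, for any number of tasks.

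### 4.2 What Reported AUC Values Guarantee

The table evaluates Theorem 3 at the figures that [1] reports for its Sup+CSI method, treating them as population values. No new experiment was run.

| Benchmark | AUC (%) | WP accuracy (%) | Deficit | Optimal guarantee (%) | CIL accuracy in [1] (%) |
|---|---|---|---|---|---|
| CIFAR-10, 5 tasks | 91.6 | 98.7 | 0.336 | 54.8 | 86.0 |
| CIFAR-100, 10 tasks | 86.8 | 93.0 | 1.188 | 22.3 | 65.1 |
| CIFAR-100, 20 tasks | 88.3 | 95.3 | 2.223 | 14.5 | 60.2 |

The last column uses the prediction rule of [1]. By Theorem 3(ii), no argument based only on WP accuracy and average AUC can close the gap between the last two columns.

### 4.3 Implications and Future Research

**Implication for output calibration.** In [1], task outputs are rescaled using a replay buffer. Our lower bounds apply to every such rescaling, even with unlimited replay data, while the matching upper bounds use none. Replay may help on a particular system, or by improving the detectors themselves. Using it only to combine fixed outputs does not improve the worst-case guarantee.

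**Limitation and future work.** The results are worst-case and concern test instances from the learned tasks. They do not say how to train detectors with high AUC. The classifier of Theorem 3 is randomized, and we have not determined the best deterministic rule based on ranks alone.

## 5 Conclusion

This paper strengthened the theorem that good WP and good OOD detection are necessary and sufficient for good CIL. Under the original cross-entropy hypothesis, both directions now have optimal constants. Under the weaker AUC hypothesis, the worst-case CIL cross-entropy and accuracy were determined exactly for every number of tasks. They are attained by ranking each score within its own task.

## Appendix A. Proofs of Theorems and Corollaries

We use two published results.

**Fact 1** ([14], Lemma 3). *For $o_1,\dots,o_T\ge0$, we have $\sum_ko_k^{\kappa_T}\le\prod_k(1+o_k)^{\kappa_T}$.*

**Fact 2** ([16]). *Suppose that a distribution has a monotone density on $[a,b]$ and that its mean $\mu$ satisfies $a+\frac{b-a}T\le\mu\le b-\frac{b-a}T$. Then there are $T$ random variables, each with this distribution, whose sum is $T\mu$ almost surely.*

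Each lower bound specifies a joint law of $K$, $J$ and the outputs. Taking $x=(K,J,\text{outputs})$ realizes that law by a system with disjoint class domains.

### A.1 Proof of Lemma 1

Given $K=k$, the rank $u_k$ is the randomized probability integral transform of $s_k(x)$, so it is uniform. Given $K\ne k$, the instance $x$ is distributed as $x^-$. Since $\mathbb E\xi_k=\frac12$, we get $\mathbb E[u_k\mid K\ne k]=1-\mathrm{AUC}_k$. Multiply by $1-\pi_k$ and sum over $k$. ∎

### A.2 Proof of Theorem 1

i) Put $o_k=q_k/(1-q_k)$. By Fact 1,

$$H_{TP}=\log\sum_ko_k^{\kappa_T}-\kappa_T\log o_K\le\kappa_T\Big[\sum_k\log(1+o_k)-\log o_K\Big]=\kappa_T\sum_kH_{OOD,k}.$$

Eq. 2 gives the bound.

For optimality, let all $q_k=1/T$. Then $\sum_kH_{OOD,k}=(\log T)/\kappa_T$ whichever task is true, while any TP gives some task probability at most $1/T$.

ii) Factor the model into a WP and a TP $r$, and take $q_k=r_k$. Since

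$$\prod_{k\ne K}(1-r_k)\ge1-\sum_{k\ne K}r_k=r_K,$$

we have $\sum_kH_{OOD,k}\le2H_{TP}$. Eq. 2 gives the bound.

For optimality, take one class per task and a model that outputs $(\frac12,\frac12,0,\dots,0)$ on tasks 1 and 2. Its loss there is $\log2$. For any detectors computed from this output, the average of $\sum_kH_{OOD,k}$ over $K\in\{1,2\}$ is at least $-\frac12\log[q_1(1-q_1)q_2(1-q_2)]\ge2\log2$. ∎

### A.3 Proof of Theorem 2

**Step 0: the definitions are valid.** Let $D(p)=T(p-\bar p)-\log(p/\bar p)$. Then $D(n/T)=n-1/n-2\log n\ge0$, and $D(p)\to-\infty$ as $p\to1$. For $p>n/T$,

$$D'(p)=\frac{T^2}n-\frac1{p(1-p)}<0.$$

So $p_0$ exists and is unique. If $T=2$, then $p_0=\frac12$ and $\lambda_0=0$. Otherwise $\lambda_0>0$, and by Eq. 3 both formulas for $a_\lambda$ give $a_{\lambda_0}=\bar p_0$ and $b_{\lambda_0}=p_0$.

The endpoints are continuous in $\lambda$. The function $a_\lambda$ decreases, $b_\lambda$ increases, and both tend to $1/T$ as $\lambda\to0$. Write $a,b$ for $a_\lambda,b_\lambda$.

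If $\lambda\le\lambda_0$, then $[a,b]\subseteq[\bar p_0,p_0]$ and $\int_a^b\omega=b-a=\lambda$. If $\lambda>\lambda_0$, then $b>p_0$ and $a=\bar b$, and

$$\int_a^b\omega=\lambda_0+\frac1T\log\frac{b(1-p_0)}{p_0(1-b)}=\lambda_0+\frac1T\log\frac ba-\frac1T\log\frac{p_0}{\bar p_0}=\lambda.\tag{6}$$

Hence $\omega/\lambda$ is a density on $[a,b]$.

Define $V(t)=\bar p_0+\int_{\bar p_0}^t\omega$ on $(0,1)$. Then $V(t)=t$ on $[\bar p_0,p_0]$, and

$$V(Q_\lambda(u))=V(a_\lambda)+\lambda u,\qquad 0\le u\le1.\tag{7}$$

**Step 1: a pointwise inequality.** For $p\in[p_0,1)$, put $\sigma(p)=V(p)+nV(\bar p)-1$. Then $\sigma(p_0)=0$. For $p>p_0\ge n/T$,

$$\sigma'(p)=\frac1{T(1-p)}-\frac n{Tp}\ge0 .$$

Define $G=1$ on $[\bar p_0,p_0]$, and $G(p)=G(\bar p)=e^{\sigma(p)}$ for $p\ge p_0$. The function $G$ is continuous on $(0,1)$. It is nonincreasing on $(0,p_0]$ and nondecreasing on $[\bar p_0,1)$.

Let $h(t)=tG(t)$. For $p>p_0$,

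$$h'(p)=G(p)\big[1+p\sigma'(p)\big]=\frac{G(p)}{T(1-p)},\qquad h'(\bar p)=G(\bar p)\big[1-(1-p)\sigma'(p)\big]=\frac{nG(\bar p)}{Tp}.$$

Thus $h'=G\omega$, except possibly at $\bar p_0$ and $p_0$.

**Lemma 2.** *For all $t_1,\dots,t_T\in(0,1)$,*

$$\sum_kh(t_k)\le\exp\Big(\sum_kV(t_k)-1\Big).$$

*Equality holds, and $h(t_k)/\sum_jh(t_j)=t_k$ for all $k$, in each of the following cases:*

*(a) all $t_k$ lie in $[\bar p_0,p_0]$ and $\sum_kt_k=1$;*

*(b) $(t_1,\dots,t_T)$ is a permutation of $(p,\bar p,\dots,\bar p)$ with $p\ge p_0$.*

*Proof.* Assume that $t_1$ is the largest coordinate. Put $p=\max(t_1,p_0)$, $\sigma=\sigma(p)$ and $F=h-e^\sigma V$. The derivative $F'(t)=(G(t)-G(p))\omega(t)$ is nonnegative on $(0,\bar p)$ and nonpositive on $(\bar p,p)$. Hence $F(t_k)\le F(\bar p)$ for all $k$.

We also have $F(t_1)\le F(p)$. Indeed, either $t_1=p$, or $p=p_0$ and $F(p_0)=0=F(\bar p_0)$. Using $p+n\bar p=1$, we obtain

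$$\sum_kF(t_k)\le F(p)+nF(\bar p)=e^\sigma-e^\sigma(\sigma+1)=-\sigma e^\sigma.$$

Since $y\le e^{y-1}$ for all real $y$,

$$\sum_kh(t_k)\le e^\sigma\Big(\sum_kV(t_k)-\sigma\Big)\le\exp\Big(\sum_kV(t_k)-1\Big).$$

Both sides equal 1 in case (a) and $e^{\sigma(p)}$ in case (b). In both cases $G(t_k)$ does not depend on $k$ and $\sum_kt_k=1$, which gives the last claim. ∎

**Step 2: the rule.** Let $f_\lambda=h\circ Q_\lambda$, which is positive and increasing, and let $r_k\propto f_\lambda(u_k)$. Lemma 2 with $t_k=Q_\lambda(u_k)$, together with Eq. 7, gives

$$H_{TP}\le\big[TV(a_\lambda)-1+\lambda u_K-\log f_\lambda(u_K)\big]+\lambda Z.$$

By Lemma 1, the mean of the bracket is a constant $B_\lambda$ that does not depend on the system. So on every system,

$$\mathbb EH_{TP}\le B_\lambda+\lambda\cdot(\text{deficit}).\tag{8}$$

**Step 3: the extremal system.** We construct an exchangeable random probability vector $\rho\in[a,b]^T$ with two properties. First, $\rho$ is almost surely of type (a) or (b) in Lemma 2. Second, if $K$ is drawn with $\mathbf P(K=k\mid\rho)=\rho_k$, then $\rho_K$ has density $\omega/\lambda$ on $[a,b]$.

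*Case $\lambda\le\lambda_0$.* The function $1/(T\lambda t)$ is a decreasing probability density on $[a,b]$, and its mean is $1/T$. The upper condition in Fact 2 holds because the mean is at most $(a+b)/2$. The lower condition reads

$$\lambda+\frac{T\lambda}{e^{T\lambda}-1}\le1.$$

The left side is convex in $\lambda$, because $y/(e^y-1)$ is convex. It tends to 1 as $\lambda\to0$, and it equals $p_0+n\bar p_0=1$ at $\lambda_0$. So the condition holds.

Fact 2, followed by a uniformly random permutation of the coordinates, gives an exchangeable $\rho$ with these marginals and with sum 1. It is of type (a). The density of $\rho_K$ is $T\cdot t\cdot\frac1{T\lambda t}=\frac1\lambda$.

*Case $\lambda>\lambda_0$.* With probability $\lambda_0/\lambda$, use the vector just constructed for $\lambda_0$. This branch is absent when $T=2$. Distribute the remaining probability over $p\in(p_0,b)$ with density $\frac1{T\lambda p(1-p)}$, whose total mass is $1-\lambda_0/\lambda$ by Eq. 6. Given $p$, let $\rho$ be a uniformly random permutation of $(p,\bar p,\dots,\bar p)$.

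The density of $\rho_K$ is then:

- $1/\lambda$ on $[\bar p_0,p_0]$;
- $\dfrac{p}{T\lambda p(1-p)}=\dfrac{\omega(p)}\lambda$ at $p\in(p_0,b)$;
- $\dfrac{n(1-p)}{T\lambda p(1-p)}=\dfrac{\omega(\bar p)}\lambda$ at $\bar p\in(a,\bar p_0)$, where the factor $n$ is the Jacobian.

In both cases, define the scores $s_k=Q_\lambda^{-1}(\rho_k)$. By exchangeability, $K$ is uniform and independent of $\rho_K$. Thus $s_k$ is uniform given $K=k$, and so $u_k=s_k$. By Lemma 1, the deficit is

$$\mathbb E\sum_k(1-\rho_k)s_k=\mathbb E\Big[s_K\,\frac{1-\rho_K}{\rho_K}\Big]=A_\lambda .$$

The scores determine $\rho$, so the conditional entropy of $K$ given the scores is $\mathbb E[-\log\rho_K]=H_\lambda$. In particular, $H_\lambda\le\log T$.

**Step 4: the bounds meet.** On the system of Step 3, Lemma 2 holds with equality and the rule of Step 2 outputs $r=\rho$. Therefore $H_\lambda=B_\lambda+\lambda A_\lambda$. By Eq. 8, on every system with deficit at most $A$, the rule $f_\lambda$ satisfies

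$$\mathbb EH_{TP}\le H_\lambda+\lambda(A-A_\lambda).\tag{9}$$

Applying this to perfect detectors, which have deficit 0, gives $A_\lambda\le(\log T)/\lambda$. So $A_\lambda\to0$ as $\lambda\to\infty$. As $\lambda\to0$, $Q_\lambda\to1/T$ uniformly, so $A_\lambda\to n/2$. By Eq. 7, $A_\lambda$ is continuous in $\lambda$. Hence the given $A$ equals $A_\mu$ for some $\mu>0$.

On the system of Step 3 with parameter $\mu$, every TP has expected loss at least $H_\mu$. Applying Eq. 9 to this system for every $\lambda$ gives $H_\mu\le\mathcal H_T(A)$. Taking $\lambda=\mu$ in the infimum gives the reverse inequality. So $\mathcal H_T(A)=H_\mu$, and part (i) follows from Eqs. 2 and 9 with $f=f_\mu$.

For part (ii), choose a distribution $\nu$ on a finite set with entropy $\epsilon$. In the system with parameter $\mu$, draw $J\sim\nu$ independently of $(\rho,K)$, and let every WP model output $\nu$. Then $\mathbb EH_{WP}=\epsilon$. The expected cross-entropy of any combiner is at least the conditional entropy of $(K,J)$ given the outputs, which is $\epsilon+H_\mu$. ∎

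### A.4 Proof of Corollary 1

We first show that if $u$ is uniform on $[0,1]$ and $Z\ge0$ has mean at most $A$, then, whatever their dependence,

$$\mathbb E\log(1+Z/u)\le\Phi(A).\tag{10}$$

This is trivial for $A=0$, so let $A>0$. For $c>0$, put $v=\max(u,c)$. Then

$$\log\frac{u+Z}u\le\log\frac vu+\frac{u+Z-v}c.$$

For $u\le c$, this is the inequality $\log y\le y-1$ at $y=(u+Z)/c$. For $u>c$, it follows from $\log(1+Z/u)\le Z/c$.

Take $c=\sqrt{2A}$ if $A\le\frac12$, and $c=A+\frac12$ otherwise. In both cases $\mathbb Ev=A+\frac12$, so the last term has nonpositive mean. Also, $\mathbb E\log(v/u)$ equals $c$ in the first case and $1+\log c$ in the second. This proves Eq. 10.

For $r_k\propto u_k$ we have $H_{TP}=\log(1+Z/u_K)$. The first claim follows from Lemma 1 and Eq. 2. Theorem 2(ii) then gives $\mathcal H_T\le\Phi$.

For the limit, first let $A>\frac12$ and $\lambda=1/(A+\frac12)<1$. Since $p_0\ge n/T$, we have $\lambda_0\to1$ as $T\to\infty$. So for large $T$, $Q_\lambda(u)=a_\lambda+\lambda u$, with $a_\lambda\to0$. It follows that $A_\lambda\le1/\lambda-\frac12=A$, and therefore

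$$\mathcal H_T(A)\ge H_\lambda\longrightarrow1-\log\lambda=\Phi(A).$$

Now let $0<A\le\frac12<A'$ and $\theta=\sqrt{A/A'}$. Consider the following system. With probability $\theta$, use the extremal system for $A'$, with all scores multiplied by $\theta$. Otherwise, draw $K$ uniformly, draw $s_K$ uniformly from $(\theta,1)$, and set the other scores to 0.

Ranks again equal scores, and the deficit is $\theta^2A'=A$. The scores reveal which branch was used, so the conditional entropy of $K$ is $\theta\,\mathcal H_T(A')$. By Theorem 2(i), $\mathcal H_T(A)\ge\theta\,\mathcal H_T(A')$. Letting $T\to\infty$ and then $A'\downarrow\frac12$ gives $\liminf_T\mathcal H_T(A)\ge\sqrt{2A}$. ∎

### A.5 Proofs of Theorem 3 and Corollary 2

**Choice of $\lambda$.** If $A\ge(T-1)w^2/2$, put $\lambda=0$ and $t_m=w$. Otherwise, put $t_m=\min(w,c_m/\lambda)$, with $\lambda>0$ chosen by continuity so that $\frac12\sum_mt_m^2=A$. For any $t'$ feasible in Eq. 4,

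$$\sum_mc_mt'_m\le\lambda A+\sum_m\int_0^{t'_m}(c_m-\lambda u)\,du\le\lambda A+\int_0^w(1-g(u))\,du .$$

Both inequalities are equalities at $t'=t$. Hence

$$\mathcal E_T(w,A)=\sum_mc_mt_m=\lambda A+w-\int_0^wg(u)\,du.\tag{11}$$

**Part (i).** Since $\sum_{i<m}c_i=1-1/m$, for every $1\le m\le T$ we have

$$g(u)\le1-\sum_{i<m}(c_i-\lambda u)=\frac1m+(m-1)\lambda u.$$

Let $I=\{k:\beta_k>0\}$. If $|I|=m\ge1$, then

$$\sum_k\beta_k\le\sum_{k\in I}\Big[\frac1m+(m-1)\lambda u_k-\lambda\sum_{j\in I\setminus\{k\}}u_j\Big]=1.$$

So $r$ is a probability distribution for every $u\in[0,1]^T$, and $r_K\ge g(u_K)-\lambda Z$.

Let $W$ be the indicator that WP is correct. The function $g$ is nondecreasing with values in $[0,1]$, so

$$\big(W-\mathbf 1\{u_K\le w\}\big)\big(g(u_K)-g(w)\big)\ge0.$$

Take expectations. Since $u_K$ is uniform and $\mathbb EW\ge w$,

$$\mathbb E[Wg(u_K)]\ge\int_0^wg(u)\,du.\tag{12}$$

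The accuracy is therefore $\mathbb E[Wr_K]\ge\int_0^wg-\lambda A$. By Eq. 11, this equals $w-\mathcal E_T(w,A)$.

**Part (ii).** Let $M(u)=1+\#\{m:u<t_m\}$. Draw $U$ uniformly from $[0,1]$. Then draw a uniformly random set $I$ of $M(U)$ tasks, and draw $K$ uniformly from $I$. Set $s_k=U\cdot\mathbf 1\{k\in I\}$.

By symmetry, $K$ is uniform and independent of $U$, so ranks equal scores. The deficit is

$$\mathbb E[(M(U)-1)U]=\tfrac12\sum_mt_m^2\le A.$$

Let every WP model have a constant output that predicts class 1. Set $J=1$ if $U\le w$, and otherwise draw $J$ uniformly from $\{2,\dots,C\}$. The WP accuracy is $w$.

Given the outputs, $K$ is uniform on $I$. The $t_m$ are nonincreasing, so $1-1/M(u)=\sum_mc_m\mathbf 1\{u<t_m\}$. Thus the event $U\le w$ contributes at most

$$\int_0^w\frac{du}{M(u)}=w-\sum_mc_mt_m=w-\mathcal E_T(w,A)\tag{13}$$

to the accuracy of any combiner. On the event $U>w$, all WP predictions are wrong, and any other prediction is right with probability at most $1/(C-1)$. ∎

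**Corollary 2.** Applying Cauchy–Schwarz in Eq. 4 gives $\mathcal E_T\le\sqrt{2S_TA}$. Equality holds at $t_m=c_m\sqrt{2A/S_T}$, which is feasible when $A\le2S_Tw^2$. The limit of $S_T$ follows from $c_m^2=m^{-2}+(m+1)^{-2}-2c_m$. Finally, Cauchy–Schwarz and Eq. 13 give

$$\frac49w^3=\Big(\int_0^w\sqrt u\,du\Big)^2\le\int_0^w\frac{du}{M(u)}\int_0^wuM(u)\,du\le\big(w-\mathcal E_T(w,A)\big)\Big(\frac{w^2}2+A\Big).\qquad∎$$

### A.6 Proof of Theorem 4

For a score with values in $\{0,1\}$,

$$1-\mathrm{AUC}_k=\tfrac12\big[\mathbf P(s_k=0\mid K=k)+\mathbf P(s_k=1\mid K\ne k)\big].\tag{14}$$

i) Factor the model into WP and TP. Let $p_k$ be the conditional probability of $K=k$ given the model's output, and set $s_k=\mathbf 1\{p_k>1/T\}$. By Eq. 14,

$$1-\mathrm{AUC}_k=\frac T2\,\mathbb E\min\Big(p_k,\frac{1-p_k}n\Big),\qquad\text{so}\qquad A=\frac n2\sum_k\mathbb E\min\Big(p_k,\frac{1-p_k}n\Big).$$

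The concave function $-p\log p$ agrees with the piecewise linear function $(\log T)\min(p,\frac{1-p}n)$ at $0$, $1/T$ and $1$. It therefore dominates that function on $[0,1]$. Cross-entropy is at least conditional entropy, so

$$\mathbb EH_{TP}\ge\sum_k\mathbb E[-p_k\log p_k]\ge\frac{2\log T}nA.$$

Eq. 2 gives the claim.

For optimality, take one class per task and a model that always outputs the uniform distribution. Its loss is $\log T$, and any detectors computed from its output have deficit $n/2$.

ii) Let $\hat K$ be the task of the predicted class, and let $e'=\mathbf P(\hat K\ne K)\le e$. The WP model of task $k$ outputs the predicted class if $\hat K=k$, and an arbitrary class otherwise. Its accuracy is at least $1-e$. With $s_k=\mathbf 1\{\hat K=k\}$, Eq. 14 gives the deficit

$$\frac nT\cdot\frac12\Big(Te'+\frac{Te'}n\Big)=\frac{Te'}2.$$

For optimality, take one class per task. Let the classifier be right with probability $1-e$ on each task, and otherwise output a uniformly random wrong task. The likelihood ratio of its output, for $K=k$ against $K\ne k$, is constant on $\{\hat K\ne k\}$. When $e\le1-1/T$, it is largest at $\hat K=k$. By the Neyman–Pearson lemma, no function of the output has a larger AUC than $\mathbf 1\{\hat K=k\}$. ∎

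### A.7 Proof of Theorem 5

Given $K=k$, the tagged test score and the $N$ tagged scores stored for task $k$ are exchangeable. So $R_K$ is uniform on $\{0,\dots,N\}$. Given $K\ne k$, each stored score of task $k$ is below $s_k(x)$ with probability $1-\mathrm{AUC}_k$. So $Z'=\sum_{k\ne K}R_k$ has mean at most $NA$.

Put $\gamma=1/(N+1)$ and $u=\gamma(R_K+\xi)$, where $\xi$ is independent and uniform on $[0,1]$. Then $u$ is uniform on $[0,1]$.

i) We have

$$H_{TP}=\log\Big(1+\frac{Z'}{R_K+1}\Big)+\log\frac{R_K+1}{R_K+1/T}.$$

The first term is at most $\log(1+\gamma Z'/u)$, whose mean is at most $\Phi(A)$ by Eq. 10. The mean of the second term is at most

$$\gamma\Big[\log T+\sum_{i=1}^N\log\frac{i+1}i\Big]=\gamma\log(T(N+1)).$$

Eq. 2 gives the claim.

ii) As in Appendix A.5, $r_K\ge g(R_K/N)-\lambda Z'/N$. Also, $R_K/N\ge(u-\gamma)_+$. The proof of Eq. 12 applies to the nonnegative nondecreasing function $u\mapsto g((u-\gamma)_+)$. Since $0\le g\le1$, the accuracy is at least

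$$\int_0^wg\big((u-\gamma)_+\big)\,du-\lambda A\ \ge\ \int_0^wg(u)\,du-\gamma-\lambda A\ =\ w-\mathcal E_T(w,A)-\frac1{N+1}.\qquad∎$$
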